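# On sampling documents by their Rabin fingerprints

Claude

*Autonomous unpublished manuscript*

## Abstract

Broder's estimates of the resemblance and the containment of two documents are proved for a random permutation of the shingles. His implementation lets Rabin fingerprints stand in for the permutation, so that its only random choice is one irreducible polynomial. We ask whether this substitution is sound.

Suppose that there are $n$ shingles of $L$ bits each, that fingerprints have $\ell\ge C(\log n+\sqrt{L\log nL})$ bits for a large constant $C$, and that $3\ell$ zeros are appended to each shingle. If a certain fixed header is also put in front, then a sample of size $t$ errs by more than $\epsilon$ with probability at most $40/(\epsilon^2t)$. Without the header, a sample superpolynomial in $L$ suffices, and in the worst case no polynomial size does, even with very long fingerprints.

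The main tool is a new bound on the exponential sum of $a/P$ over irreducible $P\in\mathbf F_2[x]$, for $\deg a$ between $2\deg P$ and nearly $(\deg P)^2$. The results are asymptotic and do not cover the fingerprint lengths used in practice.

## 1 Introduction

The Rabin fingerprint of a string is its remainder modulo a random irreducible polynomial [14]. Rabin proved that two distinct strings seldom have the same fingerprint. Applications usually assume much more, namely that fingerprints can be sampled like random numbers. Manber [10] and the file system LBFS [12] select substrings by their last few fingerprint bits. Broder [4, Section 4.1] keeps the shingles whose fingerprints are smallest, or are divisible by $m$, and suggests appending nulls so that this resembles sampling from a random permutation.

We know of no proof that such samples are fair, or even that the first bit of a fingerprint is nearly unbiased for every long string. We show the following, for fingerprints as long as in the abstract, with $3\ell$ appended zeros and $m$ a power of two.

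- The first and last $O(\log n)$ bits of a fingerprint are nearly uniform. If shingles of equal width are given a fixed header, these bits are also nearly pairwise independent.
- With the header, all of Broder's estimates have error $O(1/\sqrt t)$ with probability 99%, as they do for a random permutation.
- Without it, the probability of an error larger than $\epsilon$ is $O(\log L/(\epsilon^2\log t))$, and no sample size polynomial in $L$ makes the error vanish. For every large fixed sample size there are documents of resemblance 1% that, with long fingerprints, are reported as 99% alike with probability 99%.
- Even with the header, a gross error can have probability of order $1/t$. Hence the binomial tails of [4, Section 4.2] do not carry over to fingerprints.

The counterexamples use shingles of one token.

Earlier analyses add randomness. Min-wise independent families [5] and Thorup's theorem that pairwise independence suffices for the $s$ smallest values [16] concern a separately chosen hash function. Lemire and Kaser [9] obtain pairwise independence for polynomial hashing after passing each symbol through a random table. The shift register generator of Alon, Goldreich, Håstad, and Peralta [2] needs a random initial state as well as a random polynomial. Krawczyk [8] uses the polynomial alone, but bounds only the probability of a prescribed difference in all $\ell$ bits.

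The sums that we need are very short Kloosterman sums over primes, to a modulus of degree about $N$ that is a power of the variable. For Möbius-weighted sums of this kind in odd characteristic, Bagshaw [3] treats any modulus when $\ell>(1/2+\epsilon)N$. Sawin and Shusterman [15] reach $\ell>\epsilon N$ for irreducible moduli over large fields. Our bound is for $\mathbf F_2$ and these special moduli, and is nontrivial down to $\ell$ of order $\sqrt{N\log N}$. The integer analogue in [11, Proposition 1.12] requires, in this notation, $\ell\ge N^{2/3+\epsilon}$.

The argument has two steps. We first show that, as far as a few digits are concerned, division by a random irreducible polynomial acts like multiplication by a random Laurent series (Sections 2 and 3). We then analyze sampling by such a series (Sections 4 and 5).

## 2 Fingerprints as digits of a fraction

Logarithms are to base 2. We identify a bit string with a polynomial over $\mathbf F_2$, with the first bit as leading coefficient. Let $\pi_d$ be the number of irreducible polynomials of degree $d$. Then $d\pi_d\sim2^d$, and $d\pi_d\ge2^{d-1}$ for $d\ge4$. Throughout, $P$ is a uniformly random irreducible polynomial of degree $\ell\ge4$.

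Shingles have at most $L\ge2$ bits. Each is turned into a *key* in one of two ways.

**Plain keys.** Put a single 1 in front of the shingle.

**Headed keys.** Put a 1 followed by $\ell$ zeros in front of it. In this case we assume that no shingle equals another one followed by zeros, which is automatic for shingles of equal width.

We identify shingles with their keys. Fix a number $k\ge3\ell$ of appended zeros and put $N=L+k+2\ell$. The *fingerprint* of a key $a$ is
$$f(a)=ax^k \bmod P,$$
read as an integer below $2^\ell$.

Let $m=2^h$ and $1\le s\le\infty$. The *sample* of a set $U$ of keys consists of the $s$ keys with smallest fingerprints among those whose fingerprint is divisible by $m$, or of all these keys if there are fewer. Its *nominal size* is $t=\min(s,|U|/m)$.

Let $S(A)$ and $S(B)$ be the sets of shingles of two documents, and let $J=S(A)\cap S(B)$. In the absence of collisions, each estimate $\hat r$ in [4] is the fraction of the sample of $U$ that lies in $J$, and its target is $r=|J|/|U|$. For resemblance, $U=S(A)\cup S(B)$. For containment, $U=S(A)$ and $s=\infty$. An empty sample counts as an error.

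We work in the field of Laurent series in $1/x$. A series $\xi$ has a polynomial part $\lfloor\xi\rfloor$ and a fractional part $\{\xi\}$. Its $i$-th *digit* is the coefficient of $x^{-i}$. Let $e(\xi)$ be $1$ or $-1$ according as the first digit is 0 or 1. The characters of the first $j$ digits are the functions $e(u\xi)$, for polynomials $u$ of degree less than $j$. The *$j$-ends* of a polynomial are its $j$ lowest coefficients and the $j$ coefficients after the leading one.

Put $\theta=x^{k-h}/P$, with $h\le j\le\ell/16$. If $ax^k=QP+f(a)$, then
$$a\theta=x^{-h}\bigl(Q+f(a)/P\bigr),\qquad f(a)\equiv QP \pmod{x^h}.$$
Thus the first $h$ digits of $a\theta$ correspond to the last $h$ bits of $f(a)$. For $i\le j$, the next $i$ digits correspond to the first $i$ bits of $f(a)$. Both correspondences are linear bijections that depend only on the $j$-ends of $P$, and the second preserves the number of leading zeros.

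In the *ideal model* we keep $P$ and these correspondences, but replace $\theta$ by a series of negative degree with independent uniform digits, independent of $P$. For $a\ne0$ the digits of $a\theta$ are then independent and uniform. They are also independent of $\lfloor a\theta\rfloor$, which is uniform modulo $a$.

The *height* of a pair of keys is
$$H(a,a')=\max(\deg a,\deg a')-\deg\gcd(a,a').$$
This is the least possible value of $\max(\deg u,\deg u')$ in a nontrivial relation $ua=u'a'$. For instance, `110` and `101` have height 1, because $(x+1)(x^2+x)=x(x^2+1)$. By considering characters we see that, in the ideal model, the first $i$ digits of $a\theta$ and of $a'\theta$ are independent whenever $H(a,a')\ge i$.

Distinct headed keys have height greater than $\ell$. Indeed, let $b,b'$ be shingles of $\alpha,\alpha'$ bits, and suppose that
$$u(x^{\alpha+\ell}+b)=u'(x^{\alpha'+\ell}+b')$$
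with $u,u'$ nonzero of degree at most $\ell$. Put $E=\deg u+\alpha=\deg u'+\alpha'$. In the equation
$$x^\ell(ux^\alpha+u'x^{\alpha'})=ub+u'b'$$
the left side is divisible by $x^E$ and the right side has degree less than $E$. So both vanish, and $bx^{\alpha'}=b'x^\alpha$. Hence one shingle is the other followed by zeros, and the two are equal.

## 3 The distribution of the digits

We first average over all polynomials of a given degree. In characteristic 2, the map $y\mapsto y^i$ is a product of as many additive maps as there are ones in the binary expansion of $i$. Logarithmically many differences therefore reduce the phase to a constant. The difficulty is to make this constant nonzero, which we do by choosing each direction to compensate for the previous one.

**Lemma 1** *Let $g$ be a uniformly random polynomial of degree $\nu\ge1$. Let $W$ be a function of its $j$-ends, with $|W|\le1$ and $j\le\nu/8$. If $T=\deg\xi-\nu+1\ge\nu$, then*
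$$\bigl|\mathbf E\,W(g)e(\xi/g)\bigr|\le4\cdot2^{-\nu^2/(160T)}.$$

*Proof:* Put $\sigma=\lfloor\nu^2/(160T)\rfloor$. We may assume $\sigma\ge1$. Let $d$ be the least positive integer for which $\alpha=T/(2^d-1)$ is at most $3\nu/4$. Then $d\ge2$ and $\alpha>\nu/4$. Hence $2^d<5T/\nu$ and $\sigma2^d\le\nu/32$.

Write $T-3\sigma d2^d=(2^d-1)z+\rho$ with integers $z$ and $0\le\rho<2^d-1$. Put
$$b_i=z+3\sigma2^i\quad(1\le i<d),\qquad b_d=z+3\sigma2^d+\rho .$$
Then $\sum_i2^{d-i}b_i=T$ and $\alpha-4\sigma d-1<z\le\alpha$. Since $4d-5\le2^d$, we get
$$b_1>\alpha-\sigma2^d>7\alpha/8>j,\qquad b_d\le\alpha+4\sigma2^d\le7\nu/8\le\nu-j .$$

Condition on all coefficients of $g$ except those of $x^{\nu-v}$ with $b_1\le v\le b_d$. This fixes $W(g)$. It also gives $g=g_0(1+y)$, where $g_0$ is fixed and $y$ is uniform in the space $V$ spanned by the series $x^{\nu-v}/g_0$.

Call $-\deg y$ the *order* of $y$, so that $x^{\nu-v}/g_0$ has order $v$. The series $\eta=\xi/g_0$ has degree $T-1$. Thus $e(\eta y)=-1$ if $y$ has order $T$, and $e(\eta y)=1$ if its order is larger. We must bound the mean over $V$ of
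$$F(y)=e\Bigl(\frac{\eta}{1+y}\Bigr)=e\Bigl(\eta\sum_{i\le T/b_1}y^i\Bigr).$$

Write $\Delta_{y'}F(y)=F(y+y')F(y)$. We have $T/b_1<\frac87(2^d-1)<3\cdot2^{d-1}-1$. So $2^d-1$ is the only exponent that can occur and has at least $d$ binary ones. All other terms disappear after $d$ differences, and
$$\Delta_{y_1}\cdots\Delta_{y_d}F=e\Bigl(\eta\sum_{\tau}\prod_{i=1}^d y_{\tau(i)}^{2^{d-i}}\Bigr),$$
where $\tau$ ranges over all permutations. If the $y_i$ have orders $v_1<\dots<v_d$, the identity permutation gives the unique term of least order. Therefore
$$\Delta_{y_1}\cdots\Delta_{y_d}F\equiv-1\quad\text{if } v_1<\dots<v_d\text{ and }\sum_i2^{d-i}v_i=T. \tag{1}$$

We now choose the directions. Put $\delta_0=0$. For $i=1,\dots,d-1$ in turn, let $V_i$ be spanned by the $\sigma2^i$ basis vectors of consecutive orders starting at $b_i-2\delta_{i-1}$. Let $y_i$ be any nonzero element of $V_i$, and define $\delta_i\in[0,\sigma2^i)$ by
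$$v_i=b_i-2\delta_{i-1}+\delta_i .$$
Finally, let $y_d$ be the basis vector of order $v_d=b_d-2\delta_{d-1}$.

For all such choices, $v_{i+1}-v_i\ge3\sigma2^i-3\delta_i>0$. Also $v_1\ge b_1$ and $v_d\le b_d$, so all these vectors lie in $V$. The $\delta_i$ cancel in $\sum_i2^{d-i}v_i$, which therefore equals $T$. Thus (1) applies.

Let $M_i$ be the maximum of $|\mathbf E_y\Delta_{y_1}\cdots\Delta_{y_i}F(y)|$ over these choices. By (1), $M_{d-1}=0$. For any $G:V\to\{\pm1\}$, the Cauchy–Schwarz inequality gives
$$(\mathbf E_yG(y))^2\le\mathbf E_y\bigl(\mathbf E_{y'\in V_i}G(y+y')\bigr)^2=\mathbf E_{y'\in V_i}\mathbf E_y\Delta_{y'}G(y).$$
Separating $y'=0$, we obtain $M_{i-1}^2\le2^{-\sigma2^i}+M_i$. Downward induction gives $M_i\le2\cdot2^{-\sigma2^i}$, and so $M_0\le2\cdot2^{-\sigma}$. $\Box$

**Theorem 2** *Let $W$ be a real function of the $j$-ends, with $|W|\le1$ and $j\le\ell/16$. For any $N$ and any series $\xi$ with $2\ell\le\deg\xi\le N$,*
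$$\bigl|\mathbf E\,W(P)e(\xi/P)\bigr|\le\beta,\qquad\text{where }\ \beta=25\,\ell^2\,2^{-\ell^2/(1280N)}.$$

*Proof:* Put $X=2^{-\ell^2/(1280N)}$. Let $\Lambda$ and $\mu$ be the von Mangoldt and Möbius functions of $\mathbf F_2[x]$, so that $\Lambda*1=\deg$. Use subscripts for their restrictions to degrees at most $\ell/4$ and greater than $\ell/4$. In degree $\ell$, Vaughan's identity reads
$$\Lambda=\mu_\le*\deg-(\mu_\le*\Lambda_\le)*1+\mu_>*(\Lambda_>*1).$$
The functions $\deg$, $\mu_\le*\Lambda_\le$ and $\Lambda_>*1$ are bounded by $\ell$ in degrees up to $\ell$. Split each convolution according to the degrees of its two factors. This writes $2^{-\ell}\sum_{\deg g=\ell}\Lambda(g)W(g)e(\xi/g)$ as a sum of at most $3\ell$ terms $\ell S$, where
$$S=\mathbf E_{g,b}\,c(g)c'(b)W(gb)e\bigl(\xi/(gb)\bigr).$$
Here $g$ has degree $\nu\ge\ell/2$, $b$ has degree $\ell-\nu$, and $|c|,|c'|\le1$. Moreover, either $c$ is constant or $\ell-\nu>\ell/4$. For fixed $b$, the value $W(gb)$ depends only on the $j$-ends of $g$.

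If $c$ is constant, apply Lemma 1 to $\xi/b$. Here $T=\deg\xi-\ell+1$ lies between $\nu$ and $N$, so $|S|\le4X^2$.

Otherwise, the Cauchy–Schwarz inequality gives
$$S^2\le\mathbf E_{b,b'}\Bigl|\mathbf E_g\,W(gb)W(gb')\,e\Bigl(\frac{\xi(b+b')}{bb'}\cdot\frac1g\Bigr)\Bigr|.$$
If $b\ne b'$, the degree of $\xi(b+b')/(bb')$ lies between $2\ell-2(\ell-\nu)=2\nu$ and $N$, so Lemma 1 applies. Hence $S^2\le2^{-\ell/4}+4X^2\le5X^2$.

In both cases $|S|\le4X$. Proper prime powers have total weight at most $2^{\ell/2+1}\le2X2^\ell$. Dividing by $\ell\pi_\ell\ge2^{\ell-1}$ gives the bound $24\ell^2X+4X$. $\Box$

From now on $N=L+k+2\ell$ again.

**Corollary 3** *Let $h\le j\le\ell/16$, and let $a_1,\dots,a_c$ be polynomials of degree at most $L+\ell$. Let $F$ be a real function of the $j$-ends of $P$ and the first $j$ digits of $a_1\theta,\dots,a_c\theta$, with $|F|\le1$. Then $\mathbf EF$ is within $2^{cj}\beta$ of its value in the ideal model.*

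*Proof:* Expand $F=\sum_uW_u(P)\,e(\theta\sum_iu_ia_i)$, where the $u_i$ have degree less than $j$ and $|W_u|\le1$. Terms with $\sum_iu_ia_i=0$ are the same in both models. Any other term has mean zero in the ideal model. Its true mean is at most $\beta$ in absolute value, by Theorem 2 with $\xi=x^{k-h}\sum_iu_ia_i$. $\Box$

Take $j=2h$. Then the first $h$ and last $h$ bits of a fingerprint are within $4^h\beta$ of uniform, in total variation. For two distinct headed keys, these bits are jointly within $16^h\beta$ of uniform.

## 4 Estimating the resemblance and the containment

**Theorem 4** *Suppose that $|S(A)\cup S(B)|\le n$, that $k\ge3\ell$, and that*
$$\ell^2\ge10^4\,(L+k+2\ell)\log(n\ell).$$
*Let $\hat r$ be any of the estimates of Section 2, with nominal sample size $t$, and let $0<\epsilon\le1$.*

- *With headed keys,*
$$\mathbf{Pr}(|\hat r-r|>\epsilon)\le\frac{40}{\epsilon^2t}.$$
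- *With plain keys and $t\ge16$, and with an absolute implied constant,*
$$\mathbf{Pr}(|\hat r-r|>\epsilon)=O\Bigl(\frac{\log L}{\epsilon^2\log t}\Bigr).$$

For $k=3\ell$, the hypothesis holds as soon as $\ell\ge C(\log n+\sqrt{L\log nL})$.

*Proof:* We may assume $t\ge16$ in both cases. Put $j=\lceil\log n\rceil$. Then $h\le j\le\ell/16$ and $N\le\ell^2$. For two polynomials, the error in Corollary 3 is at most
$$\delta=4^j\beta\le100(n\ell)^{-5.8}\le(n\ell)^{-5}.$$
The difference of two distinct keys has at most $N/\ell$ irreducible factors of degree $\ell$. So a collision occurs with probability at most $n^2N2^{-\ell}\le1/t$.

**Reduction to a fixed threshold.** Choose $i'$ with $h\le i'\le j$, and round $t/|U|$ down to a multiple $p$ of $2^{-i'}$. Let
$$Z=\{a\in U:\ m\mid f(a),\ f(a)<pm2^\ell\}.$$
By Section 2, a key $a$ lies in $Z$ exactly when the first $i'$ digits of $a\theta$ lie in a certain set of patterns. This set has density $p$ and depends only on the $j$-ends of $P$. If $p\le2^{-i}$, all its patterns begin with $i$ zeros.

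Suppose that there is no collision and that
$$\Bigl|\,|Z\cap V|-t\frac{|V|}{|U|}\Bigr|\le\frac{\epsilon t}5\qquad\text{for }V=J\text{ and }V=U\setminus J. \tag{2}$$
Then $\bigl||Z|-t\bigr|\le2\epsilon t/5$ and $\bigl||Z\cap J|-r|Z|\bigr|\le\epsilon t/5$.

The sample $R$ and the set $Z$ are nested, and $|R|$ lies between $|Z|$ and $t$. Indeed, if $t=s$, then either $|R|=t$, or $Z\subseteq R$ and $|R|<t$. If $t=|U|/m$, then $p=1/m$ and $|R|=\min(s,|Z|)$. It follows that
$$\bigl||R\cap J|-r|R|\bigr|\le3\epsilon t/5\le\epsilon|R|.$$
So it suffices to bound the probability that (2) fails.

**Headed keys.** Take $i'=j$, so that $t-1\le p|U|\le t$. In the ideal model the events $a\in Z$ are pairwise independent. Hence
$$\mathbf E\bigl(|Z\cap V|-p|V|\bigr)^2\le p|V|+n^2\delta\le p|V|+1.$$
We may assume $t>40/\epsilon^2$, so that $\epsilon t/5-1\ge\epsilon t/6$. By Chebyshev's inequality, the probability of an error is at most
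$$\frac{36(t+2)}{\epsilon^2t^2}+\frac1t\le\frac{40}{\epsilon^2t}.$$

**Plain keys.** Now pairs of small height are correlated. We discard a small fraction of the sampled keys so that most of these pairs never appear together.

Put $D=\lfloor\frac14\log t\rfloor$ and $\gamma=(\log L+3)/D$. We may assume $\gamma\le1$. Note that $8^D/t\le2^{-D}\le\gamma/2$. Define $i$ by $2^{-i-1}<t/|U|\le2^{-i}$, and take $i'=i+D$. Then $h\le i<i'\le j$.

Let $w(a)$ be the sum of $\Lambda(u)$ over the common divisors $u$ of $a$ and $\lfloor a\theta\rfloor$ that have degree at most $j$. Call $a$ *light* if $w(a)\le D$, and *heavy* otherwise. Given a set of $i'$-digit patterns of density $p_0>0$, depending only on the $j$-ends of $P$, call $a$ a *hit* if the digits of $a\theta$ begin with one of these patterns. We need three facts.

(a) *A key is a heavy hit with probability at most $\gamma p_0$, and a light hit with probability at least $(1-\gamma)p_0$.*

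A divisor $u$ of $a$ divides $\lfloor a\theta\rfloor$ exactly when the first $\deg u$ digits of $(a/u)\theta$ vanish. By Corollary 3, if $\deg u\le j$, this happens together with a hit with probability at most $p_02^{-\deg u}+\delta$. Next,
$$\sum_{u\mid a}\Lambda(u)2^{-\deg u}\le\log L+1,$$
because each degree up to $\log L$ contributes at most 1, and the larger degrees together contribute at most $\deg a/L$. Since $L\delta\le p_0$, Markov's inequality bounds the probability of a heavy hit by $p_0(\log L+2)/D$. A hit has probability at least $p_0-\delta$, and $\delta\le p_0/D$. This proves (a).

(b) *Suppose that $D<H(a,a')\le i_0\le j$ and that the first $i_0$ digits of both $a\theta$ and $a'\theta$ vanish. Then $a$ or $a'$ is heavy.*

Write $a=gu$ and $a'=gu'$ with $u,u'$ coprime. The polynomial
$$u'\lfloor a\theta\rfloor+u\lfloor a'\theta\rfloor=u'\{a\theta\}+u\{a'\theta\}$$
has negative degree, so it is zero. Thus $u$ divides $\lfloor a\theta\rfloor$ and $u'$ divides $\lfloor a'\theta\rfloor$. This gives $w(a)\ge\deg u$ and $w(a')\ge\deg u'$.

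(c) *At most $7\gamma|U|^2$ ordered pairs in $U$ have height at most $i'$.*

Use the single pattern of $i'$ zeros, and let $I$ count the light hits in $U$. Put $\tau=2^{-i'}|U|\ge2^{-D}t$. Let $\phi$ be the fraction of ordered pairs of height greater than $i'$. For each $a$ there are at most $4^{D+1}$ keys $a'$ with $H(a,a')\le D$. By (b), pairs with $D<H\le i'$ contribute nothing to $I^2$. So by (a) and Corollary 3,
$$(1-\gamma)^2\tau^2\le\mathbf EI^2\le4^{D+1}\tau+\phi\tau^2+1.$$
Hence $1-\phi\le2\gamma+5\cdot4^D/\tau\le7\gamma$, which is (c).

Now use the patterns that define $Z$, and let $I_V$ count the light hits in $V$. We split $\mathbf EI_V^2$ by height, with a total error of at most $n^2\delta\le1$ from Corollary 3.

- Pairs with $H\le D$ contribute at most $4^{D+1}t$.
- Pairs with $D<H\le i$ contribute nothing, by (b).
- Pairs with $i<H\le i'$ contribute at most $4^{-i}$ each, and so at most $28\gamma t^2$ in all, by (c).
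- Pairs with $H>i'$ contribute at most $p^2|V|^2$.

Since $\mathbf EI_V\ge(1-\gamma)p|V|$, we get
$$\mathbf E(I_V-p|V|)^2\le35\gamma t^2.$$
The expected number of heavy hits is at most $\gamma t$, and $0\le t-p|U|\le2^{1-D}t\le\gamma t$. By the inequalities of Chebyshev and Markov, (2) fails with probability $O(\gamma/\epsilon^2)$. Finally, $1/t\le\gamma=O(\log L/\log t)$. $\Box$

## 5 The size of the sample

In this section shingles are single tokens, so any set of shingles comes from a document. We estimate resemblance with $m=1$. The phrase *for long fingerprints* means for all $\ell$ that are sufficiently large in terms of the documents, and all $k$ with $3\ell\le k\le\ell^2/\log^2\ell$.

In this range $\beta\to0$, and for long fingerprints there are no collisions. So Corollary 3, applied to all keys at once, lets us calculate in the ideal model with an error that tends to zero.

### 5.1 Plain keys

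By Theorem 4, the error with plain keys tends to zero when $\log s/\log L\to\infty$. This condition cannot be relaxed to any polynomial bound.

**Theorem 5** *With plain keys, the following hold.*

- *For every $\eta>0$ there are $c>0$ and $s_0$ with this property. For infinitely many $L$ there are two documents with $L$-bit tokens and resemblance at most $\eta$ such that, for $s_0\le s\le L^c$ and long fingerprints, $\mathbf{Pr}(\hat r\ge1-\eta)\ge1-\eta$.*
- *For every $C$ there are $\epsilon>0$ and $s_0$ with this property. For infinitely many $L$ there are two documents with $L$-bit tokens and resemblance $1/2$ such that, for $s_0\le s\le L^C$ and long fingerprints, $\mathbf{Pr}(\hat r\ge1/2+\epsilon)\ge\epsilon$.*

*Proof:* Fix integers $K\ge2$ and $q\ge1$, and reals $0<r_0<\lambda<1$. Below, $o(1)$ refers to $d,s\to\infty$.

Let $Y$ be the set of squarefree polynomials with exactly $\lfloor\pi_i/2\rfloor$ irreducible factors of each degree $i\in[d,Kd]$, and no others. All have the same degree $L=2^{Kd+O(1)}$, so they are plain keys of $L$-bit tokens. The size of $Y$ is superpolynomial in $L$, and $\log|Y|=O(L/d)$.

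Let $X$ be a set of $\lfloor r_0|Y|/(1-r_0)\rfloor$ keys outside $Y$, of the form $x^L+b$ with $\deg b<L/2$. Distinct keys in $X$ have height greater than $L/2$, because a relation of smaller degree would force $u=u'$. Take $S(A)=X\cup Y$ and $S(B)=X$. Put $j=\lceil\log|S(A)|\rceil$, so that $j\le L/2$ for large $d$.

Let $s\le L^{q/(2K)}$. Choose a multiple $p$ of $2^{-j}$ with $p|X|=\lambda s+s^{2/3}+O(1)$, and define $Z$ from $p$ as before. By pairwise independence, $|Z\cap X|\ge\lambda s$ with probability $1-o(1)$.

Call $y\in Y$ *rich* if $\gcd(y,\lfloor y\theta\rfloor)$ has irreducible factors of at least $q$ different degrees. This event is independent of the event $y\in Z$. By the Chinese remainder theorem, different degrees $i$ occur independently, each with probability
$$1-(1-2^{-i})^{\lfloor\pi_i/2\rfloor}=\frac{1+o(1)}{2i}.$$
So $y$ is rich with probability $\rho+o(1)$, where $\rho$ is the probability that a Poisson variable of mean $\frac12\ln K$ is at least $q$.

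We claim that with probability $1-o(1)$ no rich key lies in $Z$. Define $i_0$ by $2^{-i_0-1}<p\le2^{-i_0}$. Suppose that $y\in Z$ is rich, and let $u$ be a product of $q$ irreducible factors of $\gcd(y,\lfloor y\theta\rfloor)$ with different degrees. Replace each of them by an irreducible polynomial of the same degree that does not divide $y$, and call the product $u'$. Then $y'=yu'/u$ lies in $Y$, and
$$\{y'\theta\}=(u'/u)\{y\theta\}.$$
So the first $i_0$ digits of $y'\theta$ vanish. There are at least $(2^{d-2}/d)^q=L^{q/K-o(1)}$ such keys $y'$. But the expected number of keys in $Y$ whose first $i_0$ digits vanish is at most $2p|Y|=O(s)$. Markov's inequality proves the claim.

The expected number of keys in $Z\cap Y$ that are not rich is $(1-\rho+o(1))\,p|Y|$. If $|Z\cap X|\ge\lambda s$ and $|Z\cap Y|\le(1-\lambda)s$, then $\hat r\ge\lambda$, because the sample has size $s$ and is nested with $Z$. Hence
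$$\mathbf{Pr}(\hat r<\lambda)\le(1-\rho)\,\frac{\lambda(1-r_0)}{(1-\lambda)r_0}+o(1). \tag{3}$$

For the first part, assume $\eta<1/2$ and take $r_0=\eta$, $\lambda=1-\eta$ and $q=1$. Then $1-\rho=K^{-1/2}$, and $K\ge4\eta^{-6}$ suffices.

For the second part, take $r_0=1/2$, $K=2$, $q\ge4C$ and $\lambda=1/2+\rho/8$. The right side of (3) is at most $1-\rho/2+o(1)$, so $\epsilon=\rho/8$ suffices. $\Box$

### 5.2 Headed keys

With a random permutation, two documents of resemblance $1/2$ receive the estimate 1 with probability at most $2^{-s}$. With fingerprints, the order $1/t$ in Theorem 4 is the correct one.

**Theorem 6** *For every power of two $s$ there are two documents of resemblance $1/2$, with at most $8s$ tokens each, such that with headed keys and long fingerprints $\mathbf{Pr}(\hat r=1)\ge1/(3s)$.*

*Proof:* Let $s=2^\sigma$, $b=\sigma+3$ and $j=b+4$. Let $A$ consist of the $bj$-bit tokens $\sum_{i=1}^bz_ix^{(i-1)j}$, for all $z\in\mathbf F_2^b$. Let $B$ consist of those with $z_1=0$.

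The header and the $b$ monomials select disjoint blocks of $j$ digits of $\theta$. So in the ideal model, the first $j$ bits of the fingerprint are a uniformly random affine function of $z$. This function is injective with probability at least $15/16$.

In that case the $s$ smallest points of its image form an affine subspace of dimension $\sigma$, as one sees from an echelon basis. By symmetry, the sample is a uniformly random affine subspace of $\mathbf F_2^b$ of that dimension. It lies in $B$ with probability
$$\frac12\prod_{i=0}^{\sigma-1}\frac{2^{b-1}-2^i}{2^b-2^i}\ge\frac{1-2^{\sigma+1-b}}{2s}=\frac3{8s}.$$
Since $\frac{15}{16}\cdot\frac38>\frac13$, the theorem follows. $\Box$

## 6 Implementation issues

For shingles of fixed width $L$, the header adds the constant $x^{L+\ell+k}\bmod P$ to the fingerprint of the raw shingle. It therefore costs one exclusive-or, and the sliding window computation is unchanged.

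Theorem 4 assumes nothing about how the shingles overlap. In particular, the occurrence labels of Option A in [4] can simply be appended in a field of fixed width. The dependence among differently labelled copies of a shingle needs no special treatment.

The constants are too large to certify the 40-bit fingerprints of [4], and the documents of Theorem 5 are too large to arise in practice. A designer who can afford more random bits may instead apply a pairwise independent function to the fingerprints and use [16].

We have not determined the shortest sufficient fingerprint. Avoiding collisions takes only $O(\log nL)$ bits. Theorem 4 matches this order when $L=O(\log n)$, but for longer shingles we do not know whether its factor $\sqrt L$ is needed.

## 7 Acknowledgments

Several ideas are borrowed. Van der Corput's differencing with shifts of doubling lengths, and Vaughan's identity, are classical [7]. The passage to primes follows the outline of [11]. The comparison of a sample with a fixed threshold is as in Thorup [16]. The set $Y$ is modeled on the counterexample of Duffin and Schaeffer [6], and fact (b) is a relative of the overlap estimates of Pollington and Vaughan [13]. Subspaces are familiar hard inputs for linear hashing [1].

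## References

[1] N. Alon, M. Dietzfelbinger, P. B. Miltersen, E. Petrank, and G. Tardos. Linear hash functions. *Journal of the ACM*, 46, 1999.

[2] N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures and Algorithms*, 3, 1992.

[3] C. Bagshaw. Bilinear Kloosterman sums in function fields and the distribution of irreducible polynomials. arXiv:2401.10399, 2024.

[4] A. Z. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, pages 21–29, 1997.

[5] A. Z. Broder, M. Charikar, A. M. Frieze, and M. Mitzenmacher. Min-wise independent permutations. *Journal of Computer and System Sciences*, 60, 2000.

[6] R. J. Duffin and A. C. Schaeffer. Khintchine's problem in metric Diophantine approximation. *Duke Mathematical Journal*, 8, 1941.

[7] H. Iwaniec and E. Kowalski. *Analytic Number Theory*. American Mathematical Society, 2004.

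[8] H. Krawczyk. LFSR-based hashing and authentication. In *Proceedings of CRYPTO*, 1994.

[9] D. Lemire and O. Kaser. Recursive $n$-gram hashing is pairwise independent, at best. *Computer Speech and Language*, 24, 2010.

[10] U. Manber. Finding similar files in a large file system. In *Proceedings of the USENIX Conference*, 1994.

[11] K. Matomäki, M. Radziwiłł, X. Shao, T. Tao, and J. Teräväinen. Singmaster's conjecture in the interior of Pascal's triangle. arXiv:2106.03335, 2021.

[12] A. Muthitacharoen, B. Chen, and D. Mazières. A low-bandwidth network file system. In *Proceedings of SOSP*, 2001.

[13] A. D. Pollington and R. C. Vaughan. The $k$-dimensional Duffin and Schaeffer conjecture. *Mathematika*, 37, 1990.

[14] M. O. Rabin. Fingerprinting by random polynomials. Harvard University, Report TR-15-81, 1981.

[15] W. Sawin and M. Shusterman. Möbius cancellation on polynomial sequences and the quadratic Bateman–Horn conjecture over function fields. *Inventiones Mathematicae*, 229, 2022.

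[16] M. Thorup. Bottom-$k$ and priority sampling, set similarity and subset sums with minimal independence. In *Proceedings of STOC*, 2013.
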